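\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\hF}{\widehat F}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hE}{\widehat E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Hess}{Hess}

\title{The Optimal Polynomial-Time Rate for\\ Nonlinear Single- and Multi-Variable Models}
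\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F=f\circ\Pi_\M$, where $\Pi_\M$ is the closest-point projection onto an unknown $k$-dimensional manifold in $\R^d$ and $f$ is an unknown $s$-H\"older link. With unlimited computation, $F$ can be learned from $n$ noisy observations with mean squared error $n^{-2s/(2s+k)}$, up to logarithms. The efficient estimators proposed for this model need a link that is monotone or has a nondegenerate differential. We determine what polynomial time achieves for an arbitrary scalar link. We assume that the manifold and the density on it are smooth, and that the predictors are displaced from it by a rotationally symmetric normal vector of unknown law, whose length may be any fixed fraction of the reach.

With constants polynomial in $d$, the optimal polynomial-time exponent is
\[
\frac{2s}{\max(2s+k,\,4)}.
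\]
The upper bound is unconditional and has no saturation term. The lower bound assumes the worst-case hardness of lattice problems. Thus the minimax exponent is efficiently attainable when $2s+k>4$ and is not when $2s+k<4$. For Lipschitz links on a curve, the best efficient exponent is $1/2$ rather than $2/3$.

The threshold comes from a resonance: an oscillation of the manifold at the scale of the displacement can leave the law of the predictors unchanged to first order. We prove that it always shows at second order. This lets us list-decode the manifold from unlabeled data to accuracy nearly $n^{-1/4}$.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent pairs $(X_i,Y_i)\in\R^d\times\R$ with
\[
Y_i=F(X_i)+\zeta_i,\qquad \E[\zeta_i\mid X_i]=0,
\]
and that we judge an estimator $\hF$ by its risk $\E|\hF(X)-F(X)|^2$ at a fresh predictor. If $F$ is only known to be $s$-H\"older, the best risk has order $n^{-2s/(2s+d)}$ \citep{Stone}, which is of no use for large $d$. A structural model lifts this curse of dimensionality only if three things hold together: the exponent is free of $d$, the constants are polynomial in $d$, and the estimator runs in polynomial time.

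\citet{WM24} pursue this goal for the Nonlinear Single-Variable Model, in which $F$ is a function $f$ of the closest point on an unknown curve. Their estimator slices the data by the value of the response, so it needs a coarsely monotone link. Its risk bound also has a term that does not vanish as $n$ grows. They end by posing two problems. One is to treat links that are not monotone, and to find the sharp statistical and computational tradeoffs for them. The other is to replace the curve by a manifold. We solve both for smooth manifolds and rotationally symmetric displacements, such as the truncated Gaussian displacements of their simulations.

\subsection{The Nonlinear Multi-Variable Model and contributions}

This paper contributes the following.
\begin{enumerate}[label=(\roman*)]
\item From $N$ unlabeled predictors we compute, in polynomial time, a list that contains every local patch of the manifold to accuracy $N^{-1/4+\eps}$ (Theorem~\ref{thm:list}). The size of the displacement is fixed and its radial law is unknown.
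\item We obtain a polynomial-time regression estimator for every intrinsic dimension, every smoothness $s>0$ and every link (Theorem~\ref{thm:risk}).
\item We prove that its exponent is optimal among polynomial-time estimators under a standard cryptographic assumption (Theorem~\ref{thm:hard} and Corollary~\ref{cor:exp}).
\end{enumerate}

\begin{definition}[Nonlinear Multi-Variable Model]
Let $\M\subset\R^d$ be a compact $k$-dimensional submanifold, possibly with boundary and corners. The predictor is $X=Q+W$, where $Q\in\M$ and $W\perp T_Q\M$ is shorter than the reach of $\M$. Hence $Q=\Pi_\M X$. The regression function is $F(X)=f(Q)$ for a link $f:\M\to\R$. The case $k=1$ is the Nonlinear Single-Variable Model.
\end{definition}

The manifold, the link and the laws of $Q$ and $W$ are unknown. We observe $N\geq n$ predictors, of which $n$ have responses. Ordinary regression is the case $N=n$.

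\begin{theorem}[Informal]
Let $\M$ and the density of $Q$ be sufficiently smooth, let $W$ be rotationally symmetric in the normal space, and let $f$ be $s$-H\"older. Up to factors polynomial in $d$ and arbitrarily small powers of $N$, the best worst-case risk of a polynomial-time estimator is
\[
n^{-\frac{2s}{2s+k}}+N^{-\frac s2},
\]
provided that lattice problems are hard. Without a limit on time, the second term is absent.
\end{theorem}

For $N=n$ there is therefore a statistical--computational gap on curves when $s<3/2$, on surfaces when $s<1$, and on three-dimensional manifolds when $s<1/2$. In all other cases there is no gap in the exponent. Unlabeled data do not change the minimax exponent, but they do close the gap: about $n^{4/(2s+k)}$ predictors are necessary and sufficient.

\subsection{Related work}

\noindent{\bf Projection models.} \citet{KKN} and \citet{WM24} treat monotone or coarsely monotone links on curves. The closest result to our upper bound is that of \citet{WM26}. They attain the rate $n^{-4/(k+4)}$, up to logarithms, in polynomial time for $s=2$. They need a response with at least $k$ components, a link whose differential has rank $k$ outside finitely many points, and bounded noise. This excludes scalar responses when $k\geq2$. We impose no such condition on the link, at the price of our symmetry and smoothness assumptions. Other gradient-based methods are studied by \citet{Kokot} and \citet{SK}. For arbitrary links with $s\leq1$, \citet{CK} and \citet{Shen} obtain intrinsic rates by empirical risk minimization over networks, with no efficient algorithm. Our lower bound shows that this cannot be repaired when $2s+k<4$.

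\noindent{\bf Principal curves and manifold estimation.} When $k=1$, $\M$ is a principal curve of $X$ \citep{HS}. \citet{DS} showed that planar principal curves solve a second-order differential equation with oscillating solutions. That observation is the origin of the resonance used here. Fourth-root rates are familiar when Fisher information is singular \citep{RCBR}. \citet{GPVW} estimate a manifold under uniform normal noise, without an efficient algorithm. \citet{AS} treat uniform samples from a tube by iterated local polynomial fits, which our coarse rounds resemble. For general noise laws, the bounds of \citet{AL} and \citet{PS} vanish only if the noise does. Our alternation between weighted PCA and a net on the resulting subspace follows \citet{CKM}.

\noindent{\bf Computational lower bounds.} \citet{SZB} used the continuous learning with errors problem of \citet{BRST} to show that periodic single-index functions are hard to learn; see also \citet{DPLB}. There the predictors are standard Gaussian and say nothing about the index. In our model they locate the index at a polynomial rate, and the question is exactly how much of it they can hide.

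\section{An estimator for the Nonlinear Multi-Variable Model}

\paragraph{Model assumptions.} Fix $k\geq1$, $s>0$, $A\geq2$ and an integer $\beta\geq s+3$. Let $d>k$. We write $B_k(h)$ for the ball of radius $h$ about $0$ in $\R^k$. The $C^s$ norm bounds the derivatives of order below $s$ and the H\"older seminorm of exponent $s+1-\lceil s\rceil$ of the highest ones.

\begin{itemize}[leftmargin=3em]
\item[$(\M)$] $\M\subset B(0,A)$ has reach at least $1$. Each $q\in\M$ has a chart $\Gamma_q:B_k(1/A)\to\R^d$ whose image contains $\M\cap B(q,1/A)$. Here $\Gamma_q(0)=q$, the map $E_q=D\Gamma_q(0)$ is an isometry onto $T_q\M$, and $E_q\T(\Gamma_q(z)-q)=z$. The derivatives of $\Gamma_q$ of orders $2,\dots,\beta$ are bounded by $A$. For $h\leq1/A$, the set $\Gamma_q^{-1}(\M)\cap B_k(h)$ contains a ball of radius $h/A$.
\item[$(\rho)$] In the chart $\Gamma_q$, the law of $Q$ has a Lebesgue density on $\Gamma_q^{-1}(\M)$. It extends to a function $\rho_q$ on $B_k(1/A)$ with $\|\log\rho_q\|_{C^\beta}\leq A$.
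\item[$(W)$] $W=R\Theta$, where, given $Q$, $\Theta$ is uniform on the unit sphere of $(T_Q\M)^\perp$. The radius $R$ is independent of $(Q,\Theta)$. For some $b\leq1-1/A$ it satisfies $R\leq b$ and $\PP(R\leq tb)\leq(At)^{d-k}$ for all $t>0$.
\item[$(f)$] Each $f\circ\Gamma_q$ extends to $B_k(1/A)$ with $C^s$ norm at most $A$.
\item[$(\zeta)$] $\E[e^{t\zeta}\mid X]\leq e^{t^2A^2/2}$ for all $t\in\R$.
\end{itemize}

Condition $(W)$ covers the uniform laws on a normal ball or sphere, and Gaussians truncated at a fixed multiple of their typical norm. The scale of one coordinate of $W$ is $\sigma:=b/\sqrt d$. The estimator knows $k,s,A,\beta$ and $b$.

The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $k,s,A,\beta$ and on a slack $\eps>0$. We ignore rounding errors, and running time includes the evaluation of $\hF$ at a point. We write $P_V$ for the orthogonal projection onto $V$, and $P_q$ for that onto $T_q\M$.

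A \emph{patch} is a polynomial map $\hG:\R^k\to\R^d$, and $\|\hG\|_h:=\sup_{|z|\leq h}|\hG(z)|$. Let $\Gamma^{[j]}$ be the Taylor polynomial of degree $j$ of $\Gamma$ at $0$. A list $\J$ of quadratic patches is \emph{$\delta$-complete} if for every $q\in\M$ some member satisfies $\|\hG-\Gamma_q^{[2]}\|_1\leq\delta$. The other members may be arbitrary.

\medskip
\noindent{\bf Step 1:} compute a complete list from the predictors alone.

\noindent{\bf Step 2:} fit a local regression near each patch of the list.

\noindent{\bf Step 3:} let the responses decide which fits to trust.

\medskip
\noindent Steps 2 and 3 each use a quarter of the labeled pairs. Step 1 uses all the other predictors.

\subsection{Extracting a list of local patches}

The basic operation takes a patch $\hG$, a window $h$ and a center $z_0\in B_k(h)$, and returns a subspace of bounded dimension. Put
\[
K=\tbinom{\beta+k}{k},\qquad h_T=h/(64A^2),\qquad h_N=h^{1/K},\qquad p=\hG(z_0),\qquad \hE=D\hG(z_0).
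\]
Skip the center if $\hE$ is not injective. Let $U$ be the span of the nonconstant coefficients of $\hG$. For $x\in\R^d$ let $\xi=\hE^+(x-p)$, where $\hE^+$ is the pseudoinverse. Let $\xi'$ be orthonormal coordinates of the projection of $x-p$ onto $U\ominus\ran\hE$, and let $x_\perp=P_{U^\perp}(x-p)$. Fix a smooth radial bump $\chi$ with values in $[0,1]$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. The \emph{weights} are the functions
\[
\psi(x)=\chi(\xi/h_T)\,\chi(\xi'/h_N)\,\mathrm{mon}(\xi/h_T,\xi'/h_N)\,\mathbf 1\{|x-p|\leq1-1/(2A)\},
\]
where $\mathrm{mon}$ runs over the monomials of degree at most $(K+1)\beta$. On a fresh batch of predictors, compute the empirical versions $\widehat m_\psi$ and $\widehat S_\psi$ of
\[
m_\psi=\E[\psi(X)X_\perp],\qquad S_\psi=\E[\psi(X)X_\perp X_\perp\T].
\]
The output $V$ is the span of $p$, $U$, all the $\widehat m_\psi$, and the $K$ top and $K$ bottom eigenvectors of each $\widehat S_\psi$ as an operator on $U^\perp$.

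A \emph{round} at window $h$ applies this operation to each patch $\hG$ of the current list and each $z_0$ in an $h/(2A)$-net of $B_k(h)$. It then replaces $\hG$ by the \emph{children} so obtained, which are defined using $\|\cdot\|_h$:
\begin{itemize}
\item in a \emph{coarse} round, an $h^3$-net of the affine patches with coefficients in $V$ that lie within $h^2$ of $\hG$;
\item in a \emph{fine} round, an $h^{\beta/2}$-net of the patches of degree below $\beta$ with coefficients in $V$ that lie within $h^{\beta/3}$ of $\hG$.
\end{itemize}
Fine rounds are run in \emph{noise units}: $x$, $z$ and the radius in the indicator are all divided by $\sigma$.

\paragraph{Algorithm 1 (list of patches).} Let $h_0$ be a small constant, and let $J_0,d_0,C_0$ be large constants. Put $\nu=N^{-1/2}\log^2N$. The predictors are divided equally among item 1 and the rounds.
\begin{enumerate}
\item[\bf 0.] If $d<d_0$, return a $(1/N)$-net of the quadratic patches with $\|\hG\|_1\leq3A$. Otherwise, if $N<C_0\sigma^{-2k-8}$, return the zero patch.
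\item[\bf 1.] Let $V$ be spanned by the top $J_0$ eigenvectors of the empirical version of $\E XX\T$. Start with an $h_0^2/2$-net of the affine patches with coefficients in $V$ and $\|\hG\|_1\leq3A$.
\item[\bf 2.] Run coarse rounds from $h=h_0$, updating $h\leftarrow\max(h^{5/4},\sigma^{2/3})$, up to and including $h=\sigma^{2/3}$.
\item[\bf 3.] Pass to noise units. Run fine rounds from $h=h_0$, updating $h\leftarrow\max(h^{5/4},h_*)$, up to and including $h_*:=(\nu\sigma^{-k-2})^{1/\beta}$.
\item[\bf 4.] Return to the original units and truncate every patch to degree two.
\end{enumerate}

\subsection{Local regression and the global estimator}

Fix a resolution $\delta$. To a patch $J(z)=p+\hE z+\frac12\widehat H[z,z]$ of the list, attach a cell and a $k\times k$ matrix,
\[
\mathcal C_J=\{x:\ |x-p|\leq1-1/(2A),\ |\hE\T(x-p)|\leq C_1\delta\},\qquad M_J(x)=(I-\ip{x-p}{\widehat H})^{+},
\]
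where $C_1$ is a large constant. In Step 2, regress $Y$ by least squares on $\mathcal C_J$ onto the polynomials in $x$ and the entries of $M_J(x)$. Their degree is a constant depending only on $s$, and is zero if $s\leq1$. Truncate the fit to $[-A,A]$ and call it $\hF_J$.

Step 3 is the specialists algorithm of \citet{FSSW}. Start with $\omega_J=1$ for all $J$. Before reading the $i$th pair, let $p_i(x)$ be the $\omega$-weighted mean of $\hF_J(x)$ over the cells containing $x$, or $0$ if there are none. Then, for each $J$ with $X_i\in\mathcal C_J$, multiply $\omega_J$ by
\[
\exp\bigl(\eta(Y_i-p_i(X_i))^2-\eta(Y_i-\hF_J(X_i))^2\bigr),\qquad\eta=1/(18A^2).
\]
The estimator $\hF$ is the average of the functions $p_i$.

\subsection{Risk bounds for the estimator}

\begin{theorem}[List decoding of the manifold]\label{thm:list}
For every $\eps>0$ there is $\beta_0=\beta_0(k,A,\eps)$ with the following property. Suppose that $(\M)$, $(\rho)$ and $(W)$ hold with $\beta\geq\beta_0$. Then Algorithm~1 runs in time $C(Nd)^C$ and returns at most $CN^C$ patches. With probability at least $1-1/N$, the list is $\delta_N$-complete for
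\[
\delta_N=C\sigma^{-k/2-2}N^{-1/4+\eps}.
\]
\end{theorem}

\begin{theorem}[Polynomial-time upper bound]\label{thm:risk}
Let $\eps>0$, and suppose that all five assumptions hold with $\beta\geq\beta_0(k,A,\eps/(2s))$. For a suitable $\delta$, the estimator runs in time $C(Nd)^C$ and satisfies
\[
\E|\hF(X)-F(X)|^2\lesssim d^{C}\Bigl(\frac{\log N}{n}\Bigr)^{\frac{2s}{2s+k}}+\sigma^{-s(k+4)}N^{-\frac s2+\eps}.
\]
If $s\leq1$, the factor $d^C$ can be omitted.
\end{theorem}

\begin{proposition}[Unlimited computation]\label{prop:stat}
Under the five assumptions, some estimator has risk at most $Cd^C(\log n/n)^{2s/(2s+k)}$.
\end{proposition}

The lower bound uses the continuous learning with errors problem.

\begin{itemize}[leftmargin=5em]
\item[(CLWE)] Let $v$ be uniform on the unit sphere of $\R^m$. Consider independent samples $(Z,\vartheta)$ with $Z\sim\mathcal N(0,I_m)$. In the planted case $\vartheta=\sqrt m\ip vZ+e\bmod1$, where $e\sim\mathcal N(0,m^{-2B'})$. In the null case $\vartheta$ is uniform and independent of $Z$. For every fixed $B'>0$, no polynomial-time algorithm with polynomially many samples distinguishes the two cases with constant advantage for all large $m$.
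\end{itemize}
\citet{BRST} proved (CLWE) assuming that no polynomial-time quantum algorithm approximates the length of the shortest vector of every lattice within a polynomial factor.

\begin{theorem}[Polynomial-time lower bound]\label{thm:hard}
Assume (CLWE). Let $0<s<2$ and $b=1/2$, let $A$ exceed a constant $A_0(k)$, and let $\beta$ be arbitrary. For every sufficiently large integer $B$ and every polynomial-time estimator, there are infinitely many $d$ such that, with $N=d^B$ and all $N$ responses observed,
\[
\sup\ \E|\hF(X)-F(X)|^2\geq d^{-7s-1}N^{-s/2}.
\]
The supremum is over the models satisfying the five assumptions in which $W$ is a truncated Gaussian and $Y\in\{-1,1\}$. For $s\geq1/2$ the bound also holds with independent standard Gaussian noise $\zeta$ in place of binary responses.
\end{theorem}

\begin{corollary}[The optimal exponent]\label{cor:exp}
Let $N=n$, $b=1/2$ and $A\geq A_0(k)$. Call $\theta$ attainable if, for some $\beta$ and $C$, an estimator has risk at most $Cd^Cn^{-\theta}$ for all $n$, all $d$ and all models. The supremum of the attainable exponents is $2s/(2s+k)$. Under (CLWE), the supremum of those attainable in polynomial time is $2s/\max(2s+k,4)$.
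\end{corollary}

The scope of these results is limited in three ways.
\begin{enumerate}[label=(\roman*)]
\item Our upper bound asks more of the design than that of \citet{WM24}, which needs only a $C^2$ curve and an isotropic normal covariance. The hard instances with $k=1$ satisfy their design assumptions.
\item The running time is a polynomial of high degree, and $\beta_0$ comes from a compactness argument. The estimator locates the computational threshold; it is not a practical method.
\item If the noise is required to be independent of $X$ and $s<1/2$, we do not prove a matching lower bound.
\end{enumerate}

\section{Analysis of the Estimator}

This section states the four ingredients of the upper bound. They are proved in Appendix~\ref{app:upper}.

\subsection{Resonance and rigidity}

Work in noise units, and displace a flat manifold by a small amount $g(z)$ in a normal direction $v$. After a rescaling, the local mean of $\ip vX$ changes to first order by
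\[
\mathsf L_0g:=\Delta g+g .
\]
The term $g$ is the displacement itself. The term $\Delta g$ appears because curvature spreads the normal fibers on one side and crowds them on the other. The two cancel for $g(z)=\cos z_1$. For Gaussian $W$ the entire law of $X$ is then unchanged to first order, and this is what Theorem~\ref{thm:hard} exploits.

When $\mathsf L_0g=0$, the local second moment in the direction $v$ exceeds that in the other normal directions by
\[
\mathsf S_\kappa(g):=(\kappa-1)g^2+(1-2\kappa)|\nabla g|^2+\kappa|\nabla^2g|^2 .
\]
Here $\kappa$ is a kurtosis of $W$, equal to $1$ for a Gaussian. This form is indefinite. Nevertheless the two expressions cannot both vanish unless $g$ does, and this can be seen from finitely many derivatives at one point.

\begin{lemma}[Rigidity]\label{lem:rigid}
There is an integer $r=r(k,A)$ with the following property. Let $\kappa\in[3/4,5A^2]$. Let $\mathsf Lg$ be linear and $\mathsf S(g)$ a quadratic form in $(g,\nabla g,\nabla^2g)$, both with smooth coefficients. Suppose that at $0$ these coefficients and their derivatives up to order $r$ are within $1/r$ of those of $\mathsf L_0$ and $\mathsf S_\kappa$. Let $g$ be smooth, with derivatives of orders $0,\dots,r+2$ at $0$ bounded by $1$. If the derivatives of orders $0,\dots,r$ of $\mathsf Lg$ and $\mathsf S(g)$ at $0$ are bounded by $\delta$, then $g(0)^2\leq r\delta$.
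\end{lemma}

\subsection{From local moments to patches}

Fix $q\in\M$ and write $\Gamma=\Gamma_q$. In the next two propositions $d\geq d_0$ and $h\leq h_0$. All empirical moments of the round are assumed to be within $\nu$ of their means, in the original units. Put $\ell=(k+r+8)/2$. It is essential that $\ell$ does not depend on $\beta$.

\begin{proposition}[Coarse round]\label{prop:coarse}
Let $h\geq\sigma^{2/3}$ and $\nu\leq h^{k+3}$. If $\hG$ is affine and $\|\hG-\Gamma^{[1]}\|_h\leq h^2$, then some child is within $Ch^3$ of $\Gamma^{[1]}$ in $\|\cdot\|_h$.
\end{proposition}

\begin{proposition}[Fine round]\label{prop:fine}
In noise units, let $h\geq h_*$ and $\beta\geq12(\ell+1)$. If $\hG$ has degree below $\beta$ and $\|\hG-\Gamma^{[\beta-1]}\|_h\leq h^{\beta/3}$, then some child is within $Ch^{\beta/2-\ell}$ of $\Gamma^{[\beta-1]}$ in $\|\cdot\|_h$.
\end{proposition}

The algorithm never solves the moment equations, whose coefficients depend on the unknown laws of $Q$ and $R$. It only finds the few directions in which the moments are anomalous. By Lemma~\ref{lem:rigid} the manifold hardly moves in any other direction.

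\subsection{From patches to prediction error}

\begin{proposition}\label{prop:reg}
Let $\J$ be a fixed $\delta$-complete list. Let $D\leq Cd^C$ be the dimension of the regression space of Step 2. Then
\[
\E|\hF(X)-F(X)|^2\lesssim\delta^{2s}+\frac{D\log n+\log|\J|}{n\delta^k}.
\]
\end{proposition}

\section{Conclusion}

For smooth manifolds and symmetric displacements, neither monotonicity nor a vector-valued response is needed to avoid the curse of dimensionality. The predictors reduce the geometry to polynomially many candidates down to the scale $N^{-1/4}$. Below that scale an oscillating link can hide the remaining direction from every efficient algorithm. Regression needs the scale $n^{-1/(2s+k)}$, and the two scales cross at $2s+k=4$.

It remains open to find the exponent for manifolds of low smoothness and for displacements that are only centered and isotropic. It would also be useful to replace the nets by a fast local search.

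\appendix

\section{Proofs of the risk bounds}\label{app:upper}

The constants are chosen in the order $r,\beta,h_0,J_0,d_0,C_0$. Since $\sigma\leq d^{-1/2}$, taking $d_0$ large makes $\sigma$ small. We use four elementary facts.

\begin{enumerate}[label=(F\arabic*)]
\item If $q\in\M$ and $|X-q|\leq1-1/(4A)$, then $|Q-q|\leq4A|P_q(X-q)|$. Indeed, $X-P_q(X-q)$ projects to $q$, and $\Pi_\M$ is $4A$-Lipschitz within distance $1-1/(4A)$ of $\M$ \citep[Theorem 4.8(8),(12)]{Federer}.
\item By $(\M)$ and $(\rho)$, $\PP(|Q-q|\leq t)\asymp\min(t,1)^k$.
\item If a matrix $B$ of bounded rank depends only on $Q$, then each fixed conditional $L^j$ norm of $|BW|$ given $Q$ is $O(\sigma\|B\|)$.
\item For polynomials of bounded degree, $\|\cdot\|_h$ is equivalent to the supremum over any ball of radius $ch$ in $B_k(h)$. It is also equivalent to the largest coefficient in the variable $z/h$. Testing against unit vectors shows that the constants do not depend on $d$.
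\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:rigid}}

Suppose that for every $r$ there is a counterexample $g_r$, so that $g_r(0)^2>r\delta_r$. Passing to a subsequence, let $\kappa_r\to\kappa$. Put $t_r^2=g_r(0)^2+|\nabla g_r(0)|^2$.

\emph{The first two Taylor terms control the rest.} Let $\mathsf P=\sum a^{il}\partial_i\partial_l$ be the principal part of $\mathsf L$. For a multi-index with $|\iota|\leq j$, the difference $\mathsf P\partial^\iota g-\partial^\iota\mathsf Lg$ involves derivatives of $g$ of order at most $j+1$. Hence, if $\mathsf S^{(j)}$ is a quadratic form in the derivatives of order at most $j$, then
\[
\mathsf P\,\mathsf S^{(j)}(g)=\mathsf S^{(j+1)}(g)+(\text{terms with a derivative of $\mathsf Lg$ as a factor}),
\]
where $\mathsf S^{(j+1)}$ is such a form of order $j+1$. Products of two derivatives of order $j+1$ arise only from the Leibniz terms $2a^{il}\,\partial_i\partial^\iota g\,\partial_l\partial^{\iota'}g$.

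Start from $\mathsf S^{(2)}=\mathsf S$, fix $j\geq2$ and let $r\to\infty$. At $0$ the coefficients of $\mathsf S^{(j)}$ are bounded, and its top-order part is $(2^{j-2}\kappa+o(1))|\nabla^jg|^2$. The hypotheses give $|\mathsf S^{(j)}(g_r)(0)|\leq C_j\delta_r$. By Young's inequality,
\[
|\nabla^jg_r(0)|^2\leq C_j\Bigl(\delta_r+\sum_{i<j}|\nabla^ig_r(0)|^2\Bigr).
\]
By induction each Taylor coefficient of $g_r/t_r$ stays bounded. A subsequence therefore converges to a nonzero formal power series $g$. Since $\delta_r/t_r^2\to0$ and $t_r$ is bounded, $\mathsf L_0g=0$ and $\mathsf S_\kappa(g)=0$.

\emph{The limit is entire.} Let $I_j=|\nabla^jg|^2$ and $\theta=1-1/\kappa\in[-1/3,1)$. The equation $\Delta g=-g$ gives $(1+\frac12\Delta)I_j=I_{j+1}$. The equation $\mathsf S_\kappa(g)=0$ reads $I_2-I_1=\theta(I_1-I_0)$. Applying $1+\frac12\Delta$ repeatedly, we get
\[
I_{j+1}-I_j=\theta^j(I_1-I_0).
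\]
So the numbers $I_j(0)$ are bounded, and the series $g$ converges everywhere. The function $H=I_1-\theta I_0$ is harmonic on $\R^k$, and $H=(1-\theta)\lim_jI_j\geq0$. By Liouville's theorem $H$ is constant. Thus $|\nabla g|^2=H+\theta g^2$.

\emph{Contradiction.} We finish with the classical argument for isoparametric functions. As $g\neq0$ and $\Delta g=-g$, there is a point where $\nabla g\neq0$. Near it $g=\phi(t)$, where $t$ is a function with $|\nabla t|=1$ and $\phi'^2=H+\theta\phi^2$. Hence $\phi''=\theta\phi$, and $\Delta g=-g$ becomes
\[
\Delta t=-(1+\theta)\,\phi/\phi'.
\]
Along a gradient line of $t$, its Hessian $S$ solves $S'=-S^2$. So $\Delta t$ is a rational function of $t$ that vanishes at infinity, and the same holds for $y=\phi/\phi'$. But $y'=1-\theta y^2$, and no rational function vanishing at infinity satisfies this identity.\qed

\subsection{Proof of Proposition~\ref{prop:coarse}}

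By $(\M)$, some center $z_0$ of the net satisfies
\begin{equation}\label{eq:center}
\mathcal B:=B(z_0,h/(2A))\subset\Gamma^{-1}(\M)\cap B_k(h).
\end{equation}
Use this center. We have $U=\ran\hE$, $|p-q|\lesssim h$ and $\|P_U-P_q\|\lesssim h$. By (F1), $\psi(X)\neq0$ forces $Q=\Gamma(z)$ with $|z|\leq Ch$. For all such $Q$ the indicator in $\psi$ equals one, and
\[
\xi(X)=z-z_0+\hE^+(\Gamma-\hG)(z)+\hE^+W .
\]
The term $\hE^+(\Gamma-\hG)(z)$ is $O(h^2)$. Since $\|P_U-P_Q\|\lesssim h$, the last term is $O(h\sigma)$ in conditional $L^2$ by (F3). Therefore $\psi(X)=\psi(Q)+O(\sigma)$ in conditional $L^2$. Also $\psi(Q)=\psi_0(z)+O(h)$, where $\psi_0(z)=(\chi\cdot\mathrm{mon})((z-z_0)/h_T)$.

Let $v\perp V$ be a unit vector. Then $g:=\ip v\Gamma=\ip v{\Gamma-\hG}$ is $O(h^2)$ on $B_k(Ch)$. We have $\ip v{X_\perp}=g(z)+\ip vW$ and $\E[W\mid Q]=0$, so
\[
\ip v{m_\psi}=\int g\,\psi_0\,\rho_q\,dz+O\bigl(h^k(h^3+\sigma^2)\bigr).
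\]
The left side has absolute value at most $\nu$, because $v\perp\widehat m_\psi$. Also $\sigma^2\leq h^3$. Hence $\int g^{[2]}\psi_0\,dz=O(h^{k+3})$ for every monomial of degree at most two. By (F4), $\|g^{[2]}\|_h\lesssim h^3$ and then $\|g^{[1]}\|_h\lesssim h^3$.

Thus $P_V\Gamma^{[1]}$ is within $Ch^3$ of $\Gamma^{[1]}$. It is within $h^2$ of $\hG=P_V\hG$, so some child is within $h^3$ of it.\qed

\subsection{Proof of Proposition~\ref{prop:fine}}

In noise units $R\leq\sqrt d$, and the derivatives of $\Gamma$ of orders $2,\dots,\beta$ are $O(\sigma)$. The density of $z$ is $\sigma^k\rho$, where $\rho\asymp1$ and the derivatives of $\log\rho$ are $O(\sigma)$. Use the center in \eqref{eq:center} and move the origin to $p$. Put $e=h^{\beta/3}$ and $\bar\Gamma=\Gamma^{[\beta-1]}$. Note that $(e/h^2)^3=h^{\beta-6}$.

\paragraph{Localization.} Let $q_0=\Gamma(z_0)$ and let $\widehat P$ be the projection onto $\ran\hE$. Then $|q_0-p|\lesssim e$ and $\|P_{q_0}-\widehat P\|\lesssim e/h$. Put $t=|Q-q_0|$. If $\psi(X)\neq0$, then (F1) gives
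\[
t\leq4A\bigl(2h_T+Ce+Cte/h+|(P_{q_0}-\widehat P)W|\bigr).
\]
If also $Q\notin\Gamma(\mathcal B)$, then $t\geq h/(2A)$, and so $|(P_{q_0}-\widehat P)W|\geq t/(8A)$. By (F3) this has conditional probability $O((e/(ht))^{2k+6})$.

Let $v\in U^\perp$ be a unit vector. By Cauchy--Schwarz, such a $Q$ contributes $O((1+t)^2(e/(ht))^{k+3})$ to the conditional means of $\psi(X)\ip vX$ and $\psi(X)\ip vX^2$. Summing over dyadic ranges of $t$ with (F2), the total is $O(\sigma^kh^{\beta-6})$. We may therefore restrict to $z\in\mathcal B$, where the indicator in $\psi$ equals one.

\paragraph{Second-order expansion.} Let $\Gamma_0=P_U\bar\Gamma$. Let $\M_0\subset U$ be the image of $B_k(1)$ under $\Gamma_0$, with tangent spaces $T_z$. Since $\hG$ takes values in $U$, we have $\|P_{U^\perp}\bar\Gamma\|_h\leq e$. So the linear part of $\Gamma_0$ is within $O(e/h)$ of an isometry, and its higher coefficients are $O(\sigma)$. The map $B=P_{U^\perp}D\bar\Gamma\,(D\Gamma_0)^+$ has rank at most $k$ and norm $O(e/h)$ on $\mathcal B$.

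Let $u+w$, with $u\in U\ominus T_z$ and $w\in U^\perp$, be rotationally symmetric in $T_z^\perp$ with length $R$. The map
\[
u+w\mapsto u+(I-B\T)(I+BB\T)^{-1/2}w
\]
is an isometry onto the normal space of $\bar\Gamma$ at $z$. A further rotation carries that space to the normal space of $\Gamma$. It differs from the identity by a matrix of rank at most $2k$ and norm $O(h^{\beta-1})$. Put
\[
y=\Gamma_0(z)+u,\qquad g=\ip v{\bar\Gamma},\qquad G=B\T v,
\]
so that $G$ is the gradient of $g$ on $\M_0$. We may then realize $X$ in such a way that
\[
P_UX=y-B\T w+O(h^{\beta-3}),\qquad\ip vX=\ip vw+g-\tfrac12\ip G{B\T w}+O(h^{\beta-3}),
\]
with remainders bounded in every fixed conditional $L^j$ norm.

The weight is a function of $P_UX$ whose $j$th derivatives are $O(h^{-j})$. Expand it to second order at $y$. Given $(z,u)$, the vector $w$ is rotationally symmetric. Its odd moments vanish, and for symmetric $\Sigma$,
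\[
\E[ww\T\mid u]=\mu_1I,\qquad\E[\ip vw^2\,w\T\Sigma w\mid u]=\mu_2(\tr\Sigma+2v\T\Sigma v),
\]
where $\mu_1=\E[w_1^2\mid u]$ and $\mu_2=\E[w_1^2w_2^2\mid u]$. Replace $\rho$ by $\bar\rho=\exp((\log\rho)^{[\beta-1]})$, at a relative cost $O(h^\beta)$. Uniformly over unit $v\in U^\perp$, we obtain
\[
\sigma^{-k}\ip v{m_\psi}=\mathcal L_\psi(v)+O(h^{\beta-6}),\qquad\sigma^{-k}v\T S_\psi v=c_\psi+\mathcal S_\psi(v)+O(h^{\beta-6}).
\]
Here $c_\psi$ does not depend on $v$, and, with $\psi$ evaluated at $y$,
\begin{align*}
\mathcal L_\psi(v)&=\int_{\mathcal B}\E\bigl[g\psi-\mu_1G\cdot\nabla\psi\bigr]\bar\rho\,dz,\\
\mathcal S_\psi(v)&=\int_{\mathcal B}\E\bigl[(g^2-\mu_1|G|^2)\psi-2\mu_1g\,G\cdot\nabla\psi+\mu_2\nabla^2\psi[G,G]\bigr]\bar\rho\,dz .
\end{align*}

The quadratic form $\mathcal S_\psi$ depends on $v$ only through the coefficients of $g$, so its rank is at most $K$. In the present normalization the sampling errors are at most $\nu\sigma^{-k-2}\leq h^\beta$. By Weyl's inequalities, all eigenvalues of $\sigma^{-k}\widehat S_\psi$ other than the $K$ top and $K$ bottom ones equal $c_\psi+O(h^{\beta-6})$. From now on let $v\perp V$. Then, for every weight,
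\begin{equation}\label{eq:weak}
|\mathcal L_\psi(v)|+|\mathcal S_\psi(v)|\lesssim h^{\beta-6}.
\end{equation}

\paragraph{The radial law.} Let $l=\dim U-k\leq K$ and $m'=d-k-l$. Let $\varphi_0$ be the density of $u$, with $\varphi_0=1$ if $l=0$, and let $\varphi_j=\mu_j\varphi_0$ for $j=1,2$. The formula for the marginals of a sphere gives
\[
\varphi_j(u)=\frac{c_{d,l}}{\prod_{0\leq i<j}(m'+2i)}\,\E\Bigl[R^{2j-l}\bigl(1-|u|^2/R^2\bigr)_+^{m'/2-1+j}\Bigr],\qquad c_{d,l}\asymp d^{l/2}.
\]
By $(W)$, each fixed moment of $\sqrt d/R$ is bounded for large $d$. Hence $\varphi_0(0)\asymp1$, and the $\varphi_j$ are functions of $|u|^2$ with bounded derivatives up to any fixed order.

Let $\E^*$ denote expectation under the law of $R$ reweighted by $R^{-l}$. By $(W)$ and Cauchy--Schwarz, this law gives mass $O(2^{-d/2})$ to $\{R\leq\sqrt d/(2A)\}$. So, for $d\geq d_0$,
\[
\lambda:=\frac{\varphi_1(0)}{\varphi_0(0)}=\frac{\E^*R^2}{m'}\in\Bigl[\frac1{5A^2},2\Bigr],\qquad
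\kappa:=\frac{\varphi_2(0)}{\lambda^2\varphi_0(0)}=\frac{m'}{m'+2}\,\frac{\E^*R^4}{(\E^*R^2)^2}\in\Bigl[\frac34,5A^2\Bigr].
\]

\paragraph{Pointwise equations.} Near $p$, the pair $(z,u)$ gives tubular coordinates on $U$, with bounded derivatives of every fixed order. Write $\bar\rho\,dz\,du=\alpha(y)\,dy$. Then $\alpha\asymp1$, and the derivatives of $\log\alpha$ are $O(\sigma)$. Moreover
\[
\xi(y)=z-z_0+O(e/h+\sigma|z-z_0|).
\]
So the box $\{|\xi|\leq h_T,\ |\xi'|\leq h_N\}$ lies over $\mathcal B$, and it contains $\Gamma_0(z)$ whenever $|z-z_0|\leq h_T/2$.

Extend $g$ and $G$ to be constant in $u$. Integration by parts in $U$ gives $\mathcal L_\psi(v)=\int\psi\mathcal L\,dy$ and $\mathcal S_\psi(v)=\int\psi\mathcal S\,dy$, where
\begin{align*}
\mathcal L&=\alpha\varphi_0g+\dv(\alpha\varphi_1G),\\
\mathcal S&=\alpha(\varphi_0g^2-\varphi_1|G|^2)+2\dv(\alpha\varphi_1gG)+\dv\dv(\alpha\varphi_2GG\T).
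\end{align*}
The polynomial $g$ has coefficients $O(\sigma+e/h)$, so $\mathcal L$ and $\mathcal S$ have bounded derivatives up to order $(K+1)\beta+1$. On the box they agree with their Taylor polynomials of degree $(K+1)\beta$ up to $O(h_N^{K\beta})=O(h^\beta)$ in $C^{r+1}$, since $r\leq\beta$.

The box has volume at least $ch^{k+1}$. The Gram matrix of the monomials against the bump is a fixed invertible matrix. So by \eqref{eq:weak} these Taylor polynomials have coefficients $O(h^{\beta-k-7})$ in the variables $(\xi/h_T,\xi'/h_N)$. Each derivative costs at most a factor $C/h$. Therefore
\begin{equation}\label{eq:strong}
\|\mathcal L\|_{C^{r+1}(\mathrm{box})}+\|\mathcal S\|_{C^{r+1}(\mathrm{box})}\lesssim h^{\beta-2\ell}.
\end{equation}

\paragraph{Restriction to $\M_0$.} Put $\mathcal D=\alpha^{-1}\dv(\alpha G)$. The product rule gives
\[
\alpha^{-1}\dv\dv(\alpha GG\T)=\mathcal D^2+2G\cdot\nabla\mathcal D+\tr\bigl((DG)^2\bigr)-\nabla^2\log\alpha\,[G,G].
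\]
We have $G\cdot\nabla\varphi_j=0$ everywhere, because $G\perp u$. Also $\nabla\varphi_j=0$ on $\M_0$. So on $\M_0$ the factors $\varphi_j$ can be taken outside the divergences. There $DG$ annihilates the normal directions. Hence $\tr((DG)^2)=|\Hess g|^2$ and $\mathcal D=\Delta g+G\cdot\nabla\log\alpha$, with the Hessian and Laplacian of $\M_0$. Thus, on $\M_0$,
\begin{align*}
\frac{\mathcal L}{\alpha\varphi_0(0)}&=g+\lambda\mathcal D=:\mathsf Lg,\\
\frac{\mathcal S}{\alpha\varphi_0(0)}&=g^2+\lambda|G|^2+2\lambda g\mathcal D+\kappa\lambda^2\bigl(\mathcal D^2+2G\cdot\nabla\mathcal D+|\Hess g|^2-\nabla^2\log\alpha\,[G,G]\bigr).
\end{align*}
Substitute $\lambda\mathcal D=\mathsf Lg-g$ in the second line. By \eqref{eq:strong}, both $\mathsf Lg$ and
\[
\mathsf S(g):=(\kappa-1)g^2+(1-2\kappa)\lambda|G|^2+\kappa\lambda^2\bigl(|\Hess g|^2-\nabla^2\log\alpha\,[G,G]\bigr)
\]
are $O(h^{\beta-2\ell})$ in $C^r(B(z_0,h_T/2))$.

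In the variable $z/\sqrt\lambda$, the coefficients of $\mathsf L$ and $\mathsf S$ are within $O(\sigma+e/h)$ of those of $\mathsf L_0$ and $\mathsf S_\kappa$ in $C^r$. Lemma~\ref{lem:rigid} applies at each point of $B(z_0,h_T/2)$ and gives $|g|\lesssim h^{\beta/2-\ell}$ there. This holds for all unit $v\perp V$, so (F4) yields $\|\bar\Gamma-P_V\bar\Gamma\|_h\lesssim h^{\beta/2-\ell}$. The change of origin does not affect this bound, because $p\in V$. Finally, $P_V\bar\Gamma$ is within $e$ of $\hG$, so some child is within $h^{\beta/2}$ of it.\qed

\subsection{Proof of Proposition~\ref{prop:reg}}

Since $|\hF|,|F|\leq A$, we may assume that $\delta$ is below a small constant. Let $J$ be within $\delta$ of $\Gamma_q^{[2]}$. By $(\M)$ and (F1), for $C_1$ large,
\begin{equation}\label{eq:cell}
\{|Q-q|\leq\delta\}\subset\{X\in\mathcal C_J\}\subset\{|Q-q|\leq C\delta\}.
\end{equation}

\emph{Approximation.} Let $x\in\mathcal C_J$ be a value of the predictor, with $\Pi_\M x=\Gamma_q(z)$. Then $z$ is a zero of $\Psi(y)=D\Gamma_q(y)\T(x-\Gamma_q(y))$. The second fundamental form of $\M$ has norm at most $1$. At interior points this follows from the bound on the reach, and at the others by continuity. Hence $M_J(x)$ is a true inverse of bounded norm, and $D\Psi=-M_J(x)^{-1}+O(\delta)$ on $B_k(C\delta)$.

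So $y\mapsto y+M_J(x)\Psi(y)$ fixes $z$ and has Lipschitz constant $O(\delta)$. Replace $\Psi$ by $\Psi^{[\lceil s\rceil]}$, which changes it by $O(\delta^{s+1})$, and iterate $\lceil s\rceil$ times from $0$. The result is within $O(\delta^{s+1})$ of $z$. It is a polynomial in $x$ and $M_J(x)$ whose degree depends only on $s$. Insert it into the Taylor polynomial of $f\circ\Gamma_q$ of degree $\lceil s\rceil-1$. This gives an element of the regression space within $O(\delta^s)$ of $F$ on the cell.

Truncated least squares on a $D$-dimensional space has risk at most $CD\log n/n$ plus eight times the squared approximation error, when the regression function and the conditional variance are bounded \citep[Theorem 11.3]{GKKW}. Applied to $Y\mathbf 1_{\mathcal C_J}(X)$, with \eqref{eq:cell} and (F2), this gives
\begin{equation}\label{eq:ls}
\E\bigl[\mathbf 1_{\mathcal C_J}(\hF_J-F)^2\bigr]\lesssim\delta^{2s+k}+D\log n/n .
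\end{equation}

\emph{Aggregation.} Condition on the past and on $X_i$. Put $t_J=\hF_J(X_i)-p_i(X_i)$ and $x_J=2\eta(F(X_i)-p_i(X_i))t_J$, so that $|x_J|\leq1/2$. By $(\zeta)$, the expected multiplier of an updated weight is at most
\[
\exp\bigl(x_J-\eta t_J^2+2\eta^2A^2t_J^2\bigr)\leq\exp(x_J-x_J^2)\leq1+x_J .
\]
The definition of $p_i$ gives $\sum\omega_Jx_J=0$ over the updated weights. So the total weight is a supermartingale, and each final weight has mean at most $|\J|$. Apply Jensen's inequality to $\log\omega_J$. Since $X_i$ is independent of the function $p_i$ and the square is convex, we get
\begin{equation}\label{eq:agg}
\E\bigl[\mathbf 1_{\mathcal C_J}(\hF-F)^2\bigr]\leq\E\bigl[\mathbf 1_{\mathcal C_J}(\hF_J-F)^2\bigr]+C\log|\J|/n .
\end{equation}
By (F2), $\M$ has a $\delta$-net of $O(\delta^{-k})$ points. By \eqref{eq:cell}, the corresponding cells cover $X$ almost surely. Sum \eqref{eq:ls} and \eqref{eq:agg} over these cells.\qed

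\subsection{Proofs of the main theorems}

\paragraph{Theorem~\ref{thm:list}.} If $d<d_0$, the net has polynomial size and is $(1/N)$-complete. If $N<C_0\sigma^{-2k-8}$, the claim is trivial once the constant in $\delta_N$ is large. Otherwise $\nu\leq\sigma^{k+3}$. In particular $\nu\leq h^{k+3}$ in every coarse round, and $h_*\leq h_0$.

A round at window $h$ multiplies the size of the list by at most $h^{-C}$. Within each of items 2 and 3, $\log(1/h)$ grows geometrically until the last round, where it is $O(\log N)$. So there are $O(\log N)$ rounds and at most $N^C$ patches, which gives the running time.

Given the earlier batches, each empirical moment is a mean of at least $cN/\log N$ independent vectors or matrices of bounded Euclidean norm. By the bounded differences inequality and a union bound, all of them are within $\nu$ of their means with probability at least $1-1/N$. Work on this event and fix any $q\in\M$.

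In item 1 the empirical matrix has bounded trace. So every unit $v\perp V$ satisfies
\[
\E\ip vQ^2\leq\E\ip vX^2\leq C/J_0+\nu .
\]
Let $t=\sup_{q'\in\M}|\ip v{q'}|$. By (F2), $t^{k+2}\lesssim C/J_0+\nu$. Using $(\M)$ and (F4) at the scale $\sqrt t$, we get $\|\ip v{\Gamma_q^{[1]}}\|_1\lesssim\sqrt t$. This is at most $h_0^2/2$ for $J_0$ and $d_0$ large. So the first list has a patch within $h_0^2$ of $\Gamma_q^{[1]}$.

Since $Ch^3\leq(h^{5/4})^2$, Proposition~\ref{prop:coarse} applies in every coarse round. At the end, some patch satisfies $\|\hG-\Gamma_q^{[1]}\|_{\sigma^{2/3}}\leq\sigma^{4/3}$. In noise units it satisfies $\|\hG-\Gamma_q^{[\beta-1]}\|_1\leq C\sigma^{1/3}\leq h_0^{\beta/3}$.

Take $\beta_0=\max\{12(\ell+1),(\ell+2)/\eps\}$. Then $Ch^{\beta/2-\ell}\leq(h^{5/4})^{\beta/3}$, so Proposition~\ref{prop:fine} applies in every fine round. After the last one, (F4) shows that some patch has its coefficients of degree at most two correct up to $Ch_*^{\beta/2-\ell-2}$. Returning to the original units costs at most a factor $\sigma^{-1}$, and
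\[
\sigma^{-1}(\nu\sigma^{-k-2})^{1/2-(\ell+2)/\beta}\lesssim\sigma^{-k/2-2}N^{-1/4+\eps}.
\]

\paragraph{Theorem~\ref{thm:risk}.} Apply Theorem~\ref{thm:list} with slack $\eps/(2s)$. Then apply Proposition~\ref{prop:reg} with $\delta=\max\{\delta_N,(\log N/n)^{1/(2s+k)}\}$. The failure event adds $O(1/N)$ to the risk. If $s\leq1$, then $D=1$.

\paragraph{Proposition~\ref{prop:stat}.} Let $\delta=(\log n/n)^{1/(2s+k)}$, and let $\J$ be a $\delta$-net of all quadratic patches with $\|\hG\|_1\leq3A$. Then $\log|\J|\lesssim d\log n$, and Proposition~\ref{prop:reg} applies.

\paragraph{Corollary~\ref{cor:exp}.} Attainability follows from Theorem~\ref{thm:risk} and Proposition~\ref{prop:stat}. No exponent above $2s/(2s+k)$ is attainable even if $\M=[0,1]^k$ is known \citep{Stone}. If $2s+k<4$ and $\theta>s/2$, apply Theorem~\ref{thm:hard} with $B(\theta-s/2)>C+7s+1$.

\section{Proof of the computational lower bound}

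Let $N=d^B$ and $d\to\infty$. Constants may now depend on $B$. Put
\[
m=d-k,\qquad L=\log N,\qquad a=N^{-1/4}/d,\qquad\sigma_0=1/(4\sqrt d),\qquad\tau=c\,(a\sigma_0/d^2)^s .
\]
We measure lengths in units of $\sigma_0$.

\subsection{A resonant family}

Choose a multiple $T$ of $\pi$ with $1\leq\sigma_0T\leq2$. For a unit vector $v\in\R^m$ let
\[
\gamma_v(t)=(t,\ a\cos t\;v)\in\R\times\R^m,\qquad0\leq t\leq T .
\]
Let $\M$ be the product of this curve with the cube $[0,1/\sigma_0]^{k-1}$. Let $t$ and the cube coordinates be independent and uniform. The cube coordinates play no further role, and we omit them. Let $W$ be a standard Gaussian in the normal space, conditioned on $|W|\leq2\sqrt d$. Fix a nonzero smooth $\chi_0:\R\to[0,1]$ supported in $[\pi/4,3\pi/4]$. The link is
\[
f(t)=\tau\chi_0(t)\cos(2\pi d^2t/a).
\]

In the original units $\M$ is a graph over a convex box. For $B\geq4(\beta+1)$, the $C^{\beta+1}$ norm of the graphing function tends to zero. So the reach is at least $1$ \citep[Theorem 4.18]{Federer}, and $(\M)$ and $(\rho)$ hold. Bounding the Gaussian density by its maximum gives $(W)$ with $b=1/2$. The choice of $\tau$ gives $(f)$. Moreover
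\begin{equation}\label{eq:signal}
\|F\|^2:=\E F(X)^2\asymp\tau^2/\sqrt d\asymp d^{-7s-1/2}N^{-s/2},
\end{equation}
and this number does not depend on $v$.

Write $X=(x_1,Z)$ and $x_2=\ip vZ$. Let $u$ be the component of $W$ along the unit normal to $\gamma_v$ in its plane. Then
\[
(x_1,x_2)=(t,a\cos t)+\frac{u\,(a\sin t,1)}{\sqrt{1+a^2\sin^2t}},\qquad\text{so that}\qquad x_1=t+a(x_2-a\cos t)\sin t .
\]
For $|x_2|\leq2L$, the last expression increases in $t$ and fixes $0$ and $T$. It defines a function $t(x_1,x_2)$ on $[0,T]\times[-2L,2L]$ that does not involve $v$.

On this rectangle the Jacobian of $(t,u)\mapsto(x_1,x_2)$ is $1+au\cos t+O(a^2L^2)$. The Gaussian density ratio $\exp((x_2^2-u^2)/2)$ has the same expansion, so the first-order terms cancel. Let $\PP_0$ be the law under which $x_1$ is uniform on $[0,T]$ and $Z\sim\mathcal N(0,I_m)$ independently. We have shown that the law $\PP_v$ of $X$ satisfies
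\begin{equation}\label{eq:res}
\frac{d\PP_v}{d\PP_0}=1+O(a^2L^2)\quad\text{on}\quad\mathcal G=\{0\leq x_1\leq T,\ |x_2|\leq L,\ |Z|\leq\tfrac32\sqrt d\}.
\end{equation}
The truncation of $W$ contributes only a factor $1+O(e^{-cd})$. Both laws give $\mathcal G^c$ probability $O(N^{-2})$.

\begin{remark}
By \eqref{eq:res}, the squared Hellinger distance between $\PP_v$ and $\PP_0$ is $O(a^4L^4)=o(1/N)$. A single patch approximates the tangent space at $t=\pi/2$ within $ca$ for only a fraction $e^{-cd}$ of the vectors $v$. So a list computed from $N$ predictors needs $e^{cd}$ members to be $ca$-complete with probability $1/2$ for every $v$. The exponent $1/4$ in Theorem~\ref{thm:list} is thus optimal, with no hardness assumption.
\end{remark}

\subsection{Simulating the model}

Take samples of (CLWE) with $B'=4B$. We turn them into labeled pairs without knowing $v$.

\paragraph{Changing the frequency.} Let $\omega$ be real with $|\omega|\geq d^2/2$. Put $j=\lceil|\omega|/\sqrt m\rceil$ and $\varrho=j\sqrt m/|\omega|\in[1,1+1/m]$. Map a sample $(Z,\vartheta)$ to $(\varrho Z,\ \mathrm{sign}(\omega)\,j\vartheta)$. Keep it with probability $\exp(-(\varrho^2-1)|Z|^2/2)$, and repeat until one is kept. The success probability is $\varrho^{-m}\geq1/3$.

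Call the result a \emph{sample at frequency $\omega$}, and denote it again by $(Z,\vartheta)$. Its first component is exactly $\mathcal N(0,I_m)$. In the planted case $\vartheta=\omega\ip vZ\pm je\bmod1$. In the null case $\vartheta$ is uniform and independent of $Z$.

\paragraph{Expanding the likelihood.} Let $\Lambda(y,\mu)$ be the likelihood ratio of a response with mean $\mu$ against one with mean $0$. It equals $1+\mu y$ for binary responses and $\exp(\mu y-\mu^2/2)$ for Gaussian noise. For $|y|\leq L$ and $|\mu|\leq\tau$, its Taylor polynomial in $\mu$ of some fixed degree $j_0$ has error $O(N^{-2})$. Inserting $\mu=f(t)$, we obtain
\[
\Lambda(y,f(t))=\sum_{|j|\leq j_0}c_j(y,\chi_0(t))\,e^{2\pi ijd^2t/a}+O(N^{-2}).
\]
Each $c_j$ is a polynomial in its second argument, with coefficients $O(\tau L)$ when $j\neq0$. For binary responses $c_0=1$. For Gaussian noise, $c_0$ is even in $y$ and $c_0-1$ has coefficients $O(\tau^2L^2)$. In that case $s\geq1/2$, so $\tau^2\leq a$. Since $|t-x_1|\lesssim aL$, in both cases
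\begin{equation}\label{eq:low}
c_0(y,\chi_0(t))=c_0(y,\chi_0(x_1))+O(a^2L^3).
\end{equation}

Fix $x_1$ and $y$. With $t=t(x_1,x_2)$, consider the real function
\[
H(x_2)=\chi\Bigl(\frac{x_2}{2L}\Bigr)\sum_{0<|j|\leq j_0}c_j(y,\chi_0(t))\,e^{2\pi ijd^2t/a}.
\]
It vanishes unless $\sin x_1\geq0.7$. We have $\partial_{x_2}t=-a\sin x_1+O(a^2L)$, and the higher derivatives are $O(a^2)$. Also $d^2aL\leq1$. So the $j$th term is $e^{-2\pi ijd^2x_2\sin x_1}$ times a function supported in $[-2L,2L]$ with bounded derivatives of every fixed order.

Let $\widehat H_\omega$, for $\omega\in\mathbb Z/(4L)$, be the Fourier coefficients of $H$ on this interval. They do not involve $v$, and quadrature computes them in polynomial time. Let $\mathcal F$ be the set of these frequencies with $d^2/2\leq|\omega|\leq(j_0+1)d^2$. Repeated integration by parts gives
\begin{equation}\label{eq:high}
H(x_2)=\sum_{\omega\in\mathcal F}\widehat H_\omega e^{2\pi i\omega x_2}+O(N^{-2})\qquad(|x_2|\leq2L).
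\end{equation}
Moreover $|\mathcal F|\,|\widehat H_\omega|\lesssim d^2L^2\tau$, which is at most $1/2$ when $B$ is large.

\paragraph{Rejection sampling.} Draw $x_1$ uniformly, draw $y$ from the response law with mean $0$, and draw $\omega$ uniformly from $\mathcal F$. Obtain a sample $(Z,\vartheta)$ at frequency $\omega$. Accept the pair $((x_1,Z),y)$ with probability
\[
\tfrac12\,\mathbf 1\{|y|\leq L\}\Bigl(c_0(y,\chi_0(x_1))+|\mathcal F|\,\mathrm{Re}\bigl(\widehat H_\omega e^{2\pi i\vartheta}\bigr)\Bigr)\in[0,1].
\]
Before this last step, $(x_1,Z)$ has law $\PP_0$ and is independent of $(y,\omega)$.

In the null case the second term averages to zero and the first is even in $y$. So the accepted pairs have $\E[Y\mid X]=0$ and $\E Y^2\lesssim1$.

In the planted case, average over $\omega$ and the noise $e$, and use \eqref{eq:low} and \eqref{eq:high}. On $\mathcal G\times\{|y|\leq L\}$ the acceptance probability is $\frac12\Lambda(y,F(X))(1+O(a^2L^3))$. By \eqref{eq:res}, the density of an accepted pair on this set is $1+O(a^2L^3)$ times that of the model indexed by $v$. Both laws give the complement probability $O(N^{-2})$. Their squared Hellinger distance is therefore $O(a^4L^6)=o(1/N)$. Hence $2N$ accepted pairs are within $o(1)$ in total variation of $2N$ observations from the model. They are produced in polynomial time with probability $1-o(1)$.

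\subsection{Proof of Theorem~\ref{thm:hard}}

Suppose that a polynomial-time estimator has worst-case risk below $d^{-7s-1}N^{-s/2}$ for all large $d$. Train it on $N$ simulated pairs and truncate its output to $[-\tau,\tau]$. Compute the mean of $Y\hF(X)$ over $N$ further simulated pairs.

In the null case this statistic has conditional mean $0$. In the planted case we may treat the pairs as drawn from the model, at a cost $o(1)$ in probability. Then \eqref{eq:signal} and Markov's inequality give $\|\hF-F\|\leq\|F\|/2$ with probability $1-o(1)$. On this event the conditional mean of the statistic is $\ip F\hF\geq\|F\|^2/2$.

In both cases its conditional standard deviation is $O(\tau/\sqrt N)$. Since $s<2$, this is $o(\|F\|^2)$ when $B$ is large. Comparing the statistic with $\|F\|^2/4$ thus distinguishes the two cases with advantage $1-o(1)$. This contradicts (CLWE).\qed

\end{document}
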